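# From Ordinal Intervals to Ranks: Iterated Belief Revision under Sequential Irrelevance

Claude

*Autonomous unpublished manuscript*

> **Abstract** Booth & Chandler's proper ordinal interval (POI) operators settle how a plausibility ordering changes under one input, but leave open what happens after that. We extend the irrelevance principle behind these operators to input sequences of any length, and classify the Darwiche–Pearl operators that satisfy it over a finitely generated language. In the non-prioritised case, the worlds fall into fixed strata, and each stratum of three or more worlds follows one of four regimes: evidence is ignored, the earliest evidence wins, the latest evidence wins, or evidence is added to numerical ranks. In the prioritised case, the same regimes govern worlds for as long as no revision makes them models of the belief set. No commutativity, neutrality or Archimedean condition is assumed. If, in addition, repetition eventually prevails, then every belief state is either revised lexicographically or carries a ranking function that determines these comparisons up to ties. The same holds when inputs come in finitely many grades, which in the ranked case acquire numerical strengths on a ratio scale. Finally, under our postulates, an intransitive overlap between intervals forces infinitely many belief states, and rules out a reduction to revision dispositions of any fixed depth.

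## 1 Introduction

Work on iterated belief revision has long been divided over numbers. Spohn (1988) represents belief states by ranking functions, on which evidence acts arithmetically. The tradition that builds on the postulates of Darwiche & Pearl (1997) has mostly sought purely ordinal rules, of which natural (Boutilier 1996), lexicographic (Nayak et al. 2003) and restrained revision (Booth & Meyer 2006) are the best known. Each of these treats a state as a total preorder (TPO) over worlds, and there are reasons to think that a TPO carries too little information (Booth & Chandler 2017).

Booth & Chandler (2018), building on Booth & Meyer (2011), offer a middle way. Their states carry a *proper ordinal interval* (POI) assignment, which is richer than a TPO but still finite and qualitative. The assignment fixes the posterior TPO. It does not fix the posterior assignment, so the account gives out after one change of ordering. They leave open both how it should continue and whether states can be identified with such assignments.

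We answer these questions for the theory obtained by applying the account's central idea to sequences of any length. The idea is that the comparison of two worlds should depend only on the evidence that discriminates between them. We call its general form *Sequential Irrelevance*. It mentions no numbers and allows the order of the inputs to matter.

Our main theorem lists all the non-prioritised behaviours that this principle and the Darwiche–Pearl postulates permit. Outside strata of at most two worlds, there are four regimes. Three underlie natural, restrained and lexicographic revision, and the fourth is the addition of ranks. A second theorem carries the classification over to prioritised revision, where it governs the worlds that the inputs do not promote into the belief set. So, given these postulates, the middle way leads to ranking theory as soon as three intervals overlap intransitively.

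Four lines of earlier work are closest.

- Booth & Meyer (2007; 2011) propose conditions on the revision of interval orderings. They show these to be consistent by means of an operator that slides real intervals of equal length. That operator is an instance of our fourth regime, which we derive from postulates.
- Chandler & Booth (2019) characterise the three classic operators jointly. They assume neutrality and an independence condition on the prior, and the latter makes the posterior TPO a function of the prior TPO and the input. We assume neither.
- Hild & Spohn (2008) measure ranks by means of iterated contraction, using richness and Archimedean conditions. We use only revision, on finitely many worlds.
- Lindner (2017) classifies the monomial preorders in variables $x_1,x_2,\dots$ that are invariant under increasing reindexing. Her six term orders correspond to our two order-driven regimes and four of our tie-breaking rules. In her setting compatibility with addition is a hypothesis. Here it has to be obtained from transitivity, with a possibly different rule for each pair of worlds.

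'Preliminaries' fixes notation, and 'A principle of irrelevance for sequences' states the postulate. The classification is given in 'Four regimes of non-prioritised revision' and is transferred to AGM operators in 'Restoring Success'. We return to the two open questions in 'Intervals and reductionism' and treat graded evidence in 'Inputs of varying strength'. Apart from one short argument, the proofs are in the appendix.

## 2 Preliminaries

We work in a finitely generated propositional language with a set $W$ of at least four worlds. The models of $A$ form the set $[\![A]\!]$, and a world $x$ also stands for a sentence whose only model is $x$. An *input* is a consistent sentence.

Each belief state $\Psi$ has a TPO $\preceq_\Psi$ over $W$, whose minimal worlds are the models of the belief set $[\Psi]$. Nothing else is assumed about states. An operator maps a state and an input to a state. We write $\circ$ for an arbitrary, *non-prioritised* operator and $\ast$ for a *prioritised* one. The latter is required to satisfy the postulates of Alchourrón et al. (1985), which we use in their semantic form:

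**(AGM)** $\min(\preceq_{\Psi\ast A},W)=\min(\preceq_\Psi,[\![A]\!])$.

The Darwiche–Pearl postulates, 'DP' for short, read as follows for $\ast$, and likewise for $\circ$:

**(C1$^\ast_\preceq$)** $\preceq_{\Psi\ast A}$ and $\preceq_\Psi$ agree on $[\![A]\!]$.

**(C2$^\ast_\preceq$)** $\preceq_{\Psi\ast A}$ and $\preceq_\Psi$ agree on $[\![\neg A]\!]$.

**(C3$^\ast_\preceq$)** For $x\in[\![A]\!]$ and $y\notin[\![A]\!]$, $x\prec_\Psi y$ implies $x\prec_{\Psi\ast A}y$.

**(C4$^\ast_\preceq$)** For $x\in[\![A]\!]$ and $y\notin[\![A]\!]$, $x\preceq_\Psi y$ implies $x\preceq_{\Psi\ast A}y$.

The following strengthening (Booth & Meyer 2006; Jin & Thielscher 2007) is assumed only where we say so:

**(P$^\ast_\preceq$)** For $x\in[\![A]\!]$ and $y\notin[\![A]\!]$, $x\preceq_\Psi y$ implies $x\prec_{\Psi\ast A}y$.

A *POI assignment faithful to* $\preceq$ is a TPO $\leq$ on the symbols $x^+,x^-$ ($x\in W$) such that $x^+<x^-$ and
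$$x^+\leq y^+\iff x^-\leq y^-\iff x\preceq y.$$
An input $A$ *induces* the TPO on $W$ in which $A$-worlds are represented by their positive symbols and the other worlds by their negative ones. We shall use Theorem 1 of Booth & Meyer (2011). It says that a family of posterior TPOs $\preceq^A$ is induced by an assignment faithful to $\preceq$ iff it satisfies (C1), (C2) and (P) with respect to $\preceq$, together with:

**($\beta+$)** For $x\in[\![A]\!]$, $y\notin[\![A]\!]$ and any $C$: $y\preceq^A x$ implies $y\preceq^C x$, and $y\prec^A x$ implies $y\prec^C x$.

To *naturalise* a TPO by $A$ is to move its minimal $A$-worlds to a new lowest level. We call $\ast$ a *POI operator* if each $\Psi$ has an assignment, faithful to $\preceq_\Psi$, such that $\preceq_{\Psi\ast A}$ is always the naturalisation of the TPO induced by $A$.

Finally, $\sigma,\tau$ range over finite sequences of inputs, including the empty sequence $\emptyset$. The state $\Psi\ast\sigma$ results from revising by the members of $\sigma$ in turn, and $A^n$ consists of $n$ copies of $A$.

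## 3 A principle of irrelevance for sequences

**Definition 1.** For distinct worlds $x,y$, the *record* $\sigma_{xy}$ is the word obtained by going through $\sigma$ and writing $+$ for each input true at $x$ and false at $y$, writing $-$ for each input true at $y$ and false at $x$, and skipping all other inputs.

For non-prioritised operators, Sequential Irrelevance is:

**(SI$^\circ_\preceq$)** If $\sigma_{xy}=\tau_{xy}$, then $x\preceq_{\Psi\circ\sigma}y$ iff $x\preceq_{\Psi\circ\tau}y$.

For sequences of length one, this is the independence of irrelevant alternatives that Booth & Meyer (2011) show to underlie ($\beta+$). The principle allows any dependence on the order of the letters, on the state $\Psi$ and on the identity of $x$ and $y$. What it excludes is that the bearing of an input on $x$ and $y$ should vary with what the input says about other worlds, or should fade as irrelevant inputs go by.

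Under AGM and DP, even the one-step version leaves only lexicographic revision (Booth & Chandler 2018, Corollary 1). The remedy adopted there is to exempt the worlds that AGM itself moves, and we do the same. Say that $\sigma$ *promotes* $x$ from $\Psi$ if $x$ is a model of $[\Psi\ast\rho]$ for some non-empty initial segment $\rho$ of $\sigma$.

**(SI$^\ast_\preceq$)** If $\sigma_{xy}=\tau_{xy}$, and neither sequence promotes $x$ or $y$ from $\Psi$, then $x\preceq_{\Psi\ast\sigma}y$ iff $x\preceq_{\Psi\ast\tau}y$.

Given DP, its instance for sequences of length one is equivalent to Booth & Chandler's principles ($\beta1^\ast_\preceq$) and ($\beta2^\ast_\preceq$); see Proposition 1 of Chandler & Booth (2019).

For a syntactic version, let $\sigma|B$ be the list of the sets $[\![A\wedge B]\!]$, where $A$ runs through those members of $\sigma$ that $B$ neither entails nor contradicts.

**Proposition 1.** *Given AGM,* (SI$^\ast_\preceq$) *is equivalent to:*

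**(SI$^\ast$)** *If $\sigma|B=\tau|B$ and, starting from $\Psi$, $\neg B$ is believed after each step of $\sigma$ and after each step of $\tau$, then $[(\Psi\ast\sigma)\ast B]=[(\Psi\ast\tau)\ast B]$.*

So if an agent has been disbelieving $B$ and then learns it, her conclusions depend only on what her intervening evidence said about the different ways in which $B$ might be true.

## 4 Four regimes of non-prioritised revision

**Definition 2.** A *ledger* is a family $\Lambda=(\preceq^\sigma)$ of TPOs over $W$, one for each sequence $\sigma$, such that:

**($\Lambda1$)** If $\sigma_{xy}=\tau_{xy}$, then $x\preceq^\sigma y$ iff $x\preceq^\tau y$.

**($\Lambda2$)** For $x\in[\![A]\!]$ and $y\notin[\![A]\!]$: $x\preceq^\sigma y$ implies $x\preceq^{\sigma A}y$, and $x\prec^\sigma y$ implies $x\prec^{\sigma A}y$.

Clearly $\circ$ satisfies DP and (SI$^\circ_\preceq$) iff the family $(\preceq_{\Psi\circ\sigma})$ is a ledger for every $\Psi$. Our task is therefore to find all ledgers.

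There are five *simple rules* for comparing $x$ and $y$ by their record. *Tie* always makes them equally plausible. *First* makes $x$ strictly more plausible if $\sigma_{xy}$ begins with $+$, and strictly less plausible if it begins with $-$. *Last* does the same with the final letter. *Reversed First* and *Reversed Last* give the opposite verdicts. On empty records, the rules other than Tie defer to a fixed TPO.

**Definition 3.** The four *regimes* on a set $S$ of worlds are the following.

- **Inertia:** all pairs are compared by Tie.
- **Primacy:** all pairs are compared by First.
- **Recency:** all pairs are compared by Last.
- **Counting:** there is a function $\kappa:S\to\mathbb R$ such that $x\prec^\sigma y$ whenever $\kappa^\sigma(x)<\kappa^\sigma(y)$, where
$$\kappa^{A_1\dots A_n}(x)=\kappa(x)+|\{i:x\notin[\![A_i]\!]\}|.$$
Equal scores occur only within a *phase*, that is, a class of worlds with the same value of $\kappa$ modulo 1. Each phase of three or more worlds resolves equal scores by one simple rule of its own. A phase of two worlds resolves them by an arbitrary function of the record.

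**Theorem 1.** *The ledgers are exactly the families obtained as follows.*

1. *Partition $W$ into strata $S_1,\dots,S_k$. Put $x\prec^\sigma y$ for all $\sigma$ whenever $x\in S_i$, $y\in S_j$ and $i<j$.*
2. *On each stratum of three or more worlds, use Inertia, Primacy, Recency or Counting.*
3. *On each stratum of two worlds, use any rule that satisfies* ($\Lambda1$) *and* ($\Lambda2$).

Strata, and the exceptional status of pairs, are familiar from versions of Arrow's theorem without unanimity (Wilson 1972; Mossel & Tamuz 2009). The substance of the theorem is clause 2. One might have expected many intermediate policies, in which recent evidence counts for somewhat more than old evidence, or an unbroken run of confirmations has special force. There are none. In a stratum of three or more worlds, the order of the evidence either decides outright or serves at most to break ties.

Konieczny & Pino Pérez (2008) require of their improvement operators that an input repeated often enough comes to be believed. This leaves two options.

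**Corollary 1.** *Let $\circ$ satisfy DP and* (SI$^\circ_\preceq$)*. Suppose that for all $\Psi$ and $A$ there is an $n$ with $A\in[\Psi\circ A^n]$. Then the ledger of every state has the single stratum $W$, under Recency or Counting.*

**Proof:** Take $A=x$ in the state $\Psi\circ\sigma$. We see that every record for $x,y$ becomes a strict win for $x$ when suitably many letters $+$ are appended. This excludes a second stratum, Inertia and Primacy. ∎

## 5 Restoring Success

Booth & Chandler obtain prioritised operators by naturalising non-prioritised ones. The same relationship holds for sequences of every length.

**Theorem 2.** *An operator $\ast$ satisfies AGM, DP and* (SI$^\ast$) *iff each state $\Psi$ can be assigned a ledger $\Lambda_\Psi=(\preceq^\sigma_\Psi)$, with ${\preceq^\emptyset_\Psi}={\preceq_\Psi}$, so that for every $A$, writing $M=\min(\preceq_\Psi,[\![A]\!])$:*

*(i) $M$ is the lowest level of $\preceq_{\Psi\ast A}$;*

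*(ii) $\preceq^\sigma_{\Psi\ast A}$ and $\preceq^{A\sigma}_\Psi$ agree on $W\setminus M$, for every $\sigma$.*

*The assignment is unique, and $\preceq_{\Psi\ast\sigma}$ agrees with $\preceq^\sigma_\Psi$ on the worlds that $\sigma$ does not promote. Every ledger is $\Lambda_\Psi$ for some such operator and state.*

The posterior ledger is thus determined on all worlds except those just promoted. The postulates leave open how firmly these are installed. The three classic operators all satisfy (SI$^\ast$), as the following ledgers show.

| Operator | Strata of $\Lambda_\Psi$ | Regime |
|---|---|---|
| natural | the levels of $\preceq_\Psi$ | Inertia |
| restrained | the levels of $\preceq_\Psi$ | Primacy |
| lexicographic | $W$ | Recency |

For the fourth regime, let the states be the functions $\kappa:W\to\mathbb R$ with minimum 0, ordering worlds by their values, and put
$$(\kappa\ast A)(x)=\begin{cases}0&\text{if }x\in\min(\preceq_\kappa,[\![A]\!]),\\ \kappa(x)+1&\text{for the other }x\in[\![A]\!],\\ \kappa(x)+2&\text{if }x\notin[\![A]\!].\end{cases}\tag{1}$$
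Conditions (i) and (ii) hold when $\Lambda_\kappa$ is Counting on $W$, with ranks $\kappa$ and the rule Tie.

Lexicographic revision is distinguished by Recalcitrance (Nayak et al. 2003). This principle is widely thought too strong, since it makes a single report of $A$ proof against everything short of contradiction. We set a much milder principle beside it:

**(Rec$^\ast$)** For consistent $A\wedge B$, $A\in[(\Psi\ast A)\ast B]$.

**(ERec$^\ast$)** For consistent $A\wedge B$, $A\in[(\Psi\ast A^n)\ast B]$ for some $n\geq1$.

**Theorem 3.** *Let $\ast$ satisfy AGM, DP and* (SI$^\ast$)*. Then it satisfies* (ERec$^\ast$) *iff every $\Lambda_\Psi$ has the single stratum $W$, under Recency or Counting.*

Under Recency, each $\preceq_{\Psi\ast A}$ is the lexicographic revision of $\preceq_\Psi$. So an agent who obeys these postulates, and who violates (Rec$^\ast$) even once in a state, has numerical ranks over all of $W$ in that state.

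## 6 Intervals and reductionism

We first check that we have extended the theory of POI operators without excluding any assignment.

**Proposition 2.** *(a) Every operator satisfying AGM, DP,* (P$^\ast_\preceq$) *and* (SI$^\ast$) *is a POI operator. (b) For every POI assignment, operator (1) has a state $\kappa$ to whose TPO the assignment is faithful, and such that each $\preceq_{\kappa\ast A}$ is the naturalisation of the TPO induced by $A$.*

By (a), the additional postulates ($\alpha1^\ast_\preceq$)–($\alpha3^\ast_\preceq$) in Booth & Chandler's characterisation follow, in this setting, from Sequential Irrelevance.

Theorems 1 and 2 also describe the posterior intervals of the unpromoted worlds. Under Counting, the interval of $x$ is $[\kappa(x),\kappa(x)+1]$, with coinciding endpoints ordered by the tie rule. Revision by $A$ moves the interval of each $\neg A$-world by exactly its own length, relative to those of the unpromoted $A$-worlds.

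Can states be identified with their assignments? Say that $x$ and $y$ *overlap* in $\Psi$ if $x\preceq^{x}_\Psi y$ and $y\preceq^{y}_\Psi x$, the superscripts being single inputs. In interval terms, $x^+\leq y^-$ and $y^+\leq x^-$. Overlap is intransitive in Booth & Chandler's own running example (2018, Figure 1). Consider now the following hierarchy of reductionist theses, of which $k=0$ is the usual one:

**(Red$_k^\ast$)** If ${\preceq_{\Psi\ast\sigma}}={\preceq_{\Theta\ast\sigma}}$ for all $\sigma$ of length at most $k$, then this holds for all $\sigma$.

**Theorem 4.** *Let $\ast$ satisfy AGM, DP and* (SI$^\ast$)*. Suppose that overlap is intransitive in some state, or that $\ast$ satisfies* (ERec$^\ast$) *but not* (Rec$^\ast$)*. Then some state has a Counting stratum of at least three worlds, there are infinitely many states, and* (Red$_k^\ast$) *fails for every $k$.*

For such operators, states cannot be identified with POI assignments, or with the members of any other finite set. It is essential here that (SI$^\ast$) concerns sequences of every length.

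**Proposition 3.** *For each $k\geq1$, some operator with finitely many states satisfies AGM, DP,* (P$^\ast_\preceq$), (ERec$^\ast$) *and the restriction of* (SI$^\ast_\preceq$) *to sequences of length at most $k$, while violating* (Rec$^\ast$)*. Hence no such restriction entails* (SI$^\ast_\preceq$)*, even given the other postulates that this operator satisfies.*

## 7 Inputs of varying strength

Booth & Chandler observe that the strength parameter of ranking theory is an obstacle to comparing it with their framework. We now show that the numerical values of this parameter can be derived as well.

Let $\Gamma$ be a finite non-empty set of *grades*. These are mere labels, such as the names of informants. An input is now a pair $(A,s)$ with $s\in\Gamma$, and each postulate is imposed for every grade. Records are written with letters $+_s$ and $-_s$, and ledgers are defined as before. Theorem 2 and its proof are unchanged. For $\Delta\subseteq\Gamma$, a *$\Delta$-letter* is one whose grade lies in $\Delta$.

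**Theorem 5.** *Every graded ledger divides $W$ into strata as in clause 1 of Theorem 1, in such a way that each stratum $S$ of three or more worlds satisfies one of the following, for all $\sigma$ and all distinct $x,y\in S$.*

*(a) $x\sim^\sigma y$.*

*(b) For a fixed non-empty $\Delta\subseteq\Gamma$: if $\sigma_{xy}$ has $\Delta$-letters and the first is positive, then $x\prec^\sigma y$.*

*(c) The same as (b), with 'last' in place of 'first'.*

*(d) For a fixed $\kappa:S\to\mathbb R$ and a fixed non-zero $\theta:\Gamma\to\mathbb R_{\geq0}$: if $\kappa^\sigma(x)<\kappa^\sigma(y)$, then $x\prec^\sigma y$. Here, for $\sigma=(A_1,s_1)\dots(A_n,s_n)$,*
$$\kappa^\sigma(x)=\kappa(x)+\sum_{i\,:\,x\notin[\![A_i]\!]}\theta(s_i).$$

Unlike Theorem 1, this result does not classify the comparisons that (b)–(d) leave undecided.

**Corollary 2.** *Let a graded operator $\ast$ satisfy AGM, DP,* (SI$^\ast_\preceq$) *and* (ERec$^\ast$)*, and let $\Psi$ be a state. Either every single revision of $\Psi$ is lexicographic, or there are $\kappa:W\to\mathbb R$ and $\theta:\Gamma\to\mathbb R_{>0}$ such that*
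$$\kappa^\sigma(x)<\kappa^\sigma(y)\ \text{ implies }\ x\prec_{\Psi\ast\sigma}y$$
*whenever $\sigma$ promotes neither $x$ nor $y$. In the second case $\theta$ is unique up to a positive factor.*

Up to normalisation, the passage from $\kappa$ to $\kappa^\sigma$ is the evidence-oriented form of Spohn's conditionalisation (Shenoy 1991; Spohn 2012).

## 8 Conclusions and further work

Over a single step, the demand that comparisons respond only to discriminating evidence yields ordinal intervals. Over all sequences, and given DP, it leaves four regimes for strata of three or more worlds. The only one of these in which repetition can achieve what a single input cannot is the addition of ranks. Friends of ranking theory can read this as a qualitative foundation for their arithmetic. Those who prefer finitely many states can read it as identifying a postulate that they may have to give up.

Two questions remain. The first is whether equally qualitative postulates can fix the ranks of newly promoted worlds. The second is how the ties left by Theorem 5 can be broken when there are several grades.

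## Appendix

### Proposition 1 (the two forms of Sequential Irrelevance)

**Proof:** The sentence $\neg B$ is believed after each step of a sequence iff that sequence promotes no $B$-world.

**(i) From (SI$^\ast_\preceq$) to (SI$^\ast$):** If $\sigma|B=\tau|B$, then $\sigma_{xy}=\tau_{xy}$ for all distinct $x,y\in[\![B]\!]$. So $\preceq_{\Psi\ast\sigma}$ and $\preceq_{\Psi\ast\tau}$ agree on $[\![B]\!]$, and AGM gives the conclusion.

**(ii) From (SI$^\ast$) to (SI$^\ast_\preceq$):** Take $B=x\vee y$. Then $\sigma|B$ is $\sigma_{xy}$, written with $\{x\}$ for $+$ and $\{y\}$ for $-$. By AGM, $x\preceq_{\Psi\ast\sigma}y$ iff $x$ is a model of $[(\Psi\ast\sigma)\ast B]$, and likewise for $\tau$. ∎

### Theorem 1 (the classification of ledgers)

**Proof:** We begin with five lemmas. They are stated for graded inputs so as to serve for Theorem 5 too. The ungraded case is $|\Gamma|=1$.

Fix a ledger. For distinct worlds $a,b$, every word is $\sigma_{ab}$ for some $\sigma$. Let $P_{ab}$ be the set of words $w$ such that $a\preceq^\sigma b$ when $\sigma_{ab}=w$. Write $\bar w$ for $w$ with its signs swapped, so that $\sigma_{ba}=\overline{\sigma_{ab}}$. Completeness and ($\Lambda2$) give:
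$$w\in P_{ab}\ \text{ or }\ \bar w\in P_{ba};\qquad\qquad w\in P_{ab}\ \text{ implies }\ w{+_s}\in P_{ab}.\tag{2}$$

Identify $+_s$ and $-_s$ with the signed unit vectors $e_s$ and $-e_s$ of $\mathbb Z^\Gamma$. The *total* $\operatorname{tot}(w)$ of a word is the sum of its letters. A *placement* of $w=w_1\dots w_n$ is a function $v:\mathbb Q\to\mathbb Z^\Gamma$ that takes the values $w_1,\dots,w_n$ at some times $t_1<\dots<t_n$ and is zero elsewhere. Finitely supported functions are added pointwise, and the total of such a function is the sum of its values.

**Lemma 1.** *Let $a,b,c$ be distinct, and let $u$ and $v$ be placements of words in $P_{ab}$ and $P_{bc}$ respectively. Suppose that $u(t)=-v(t)$ wherever both are non-zero. Then $u+v$ is a placement of a word in $P_{ac}$.*

At each time where $u$ or $v$ is non-zero, the pair $(u(t),v(t))$ is some $e_s$ times one of
$$(1,0),\quad(-1,0),\quad(0,1),\quad(0,-1),\quad(1,-1),\quad(-1,1).$$
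Choose for that time an input of grade $s$ whose set of models is, respectively,
$$\{a\},\quad\{b,c\},\quad\{a,b\},\quad\{c\},\quad\{a,c\},\quad\{b\}.$$
Let $\sigma$ list these inputs in temporal order. Then $u$, $v$ and $u+v$ are placements of $\sigma_{ab}$, $\sigma_{bc}$ and $\sigma_{ac}$. The lemma follows by transitivity of $\preceq^\sigma$.

In particular, writing concatenation as juxtaposition,
$$P_{ab}P_{bc}\cup P_{bc}P_{ab}\subseteq P_{ac}\qquad(a,b,c\text{ distinct}).\tag{3}$$
By (2) and (3), the relation '$a=b$ or $P_{ab}\neq\emptyset$' is a TPO. We take its levels as the strata. They satisfy clause 1 of the theorem, and $P_{ab}\neq\emptyset$ for distinct $a,b$ in the same stratum.

An *$xy$-loop* is a word in $P_{xy}P_{yx}\cup P_{yx}P_{xy}$. The next lemma is a cancellation condition of the kind used by Scott (1964). Such conditions normally have to be postulated. Here one follows from our freedom to spread inputs out in time.

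**Lemma 2.** *Let $x,y,z$ be distinct and let $p\in P_{xz}$. If a placement $v$ of a word $q$ is the sum of a placement of $p$ and finitely many placements of $xy$-loops, then $q\in P_{xz}$.*

Split each loop into its two parts. This gives $v=v_0+v_1+\dots+v_{2n}$, where $v_0$ places $p$ and, for $i\geq1$, $v_i$ places a word of $P_{yx}$ if $i$ is odd and a word of $P_{xy}$ if $i$ is even.

At each time $t$, the non-zero entries among $v_0(t),\dots,v_{2n}(t),-v(t)$ are signed unit vectors with sum zero. They can therefore be matched in opposite pairs. Move each pair to a time of its own near $t$, using disjoint neighbourhoods for different $t$. Each function had at most one letter at $t$, so it still places the same word, and the equation still holds.

Now, at every time, either all of $v_0,\dots,v_{2n},-v$ vanish, or exactly two are non-zero and they are opposite. Hence $v_i$ and $v_0+\dots+v_{i-1}$ are opposite wherever both are non-zero. By Lemma 1 and induction, $v_0+\dots+v_i$ places a word of $P_{yz}$ for odd $i$ and a word of $P_{xz}$ for even $i$. The case $i=2n$ proves Lemma 2.

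**Lemma 3.** *Let non-empty sets of words $Q_{ab}$ be given for all distinct $a,b$ in a set of at least three worlds, and suppose that they satisfy the analogue of (3). For any two such pairs $(a,b)$ and $(x,y)$, there are words $u,u'$ such that $wu\in Q_{xy}Q_{yx}$ and $u'w\in Q_{yx}Q_{xy}$ for all $w\in Q_{ab}$.*

Appending a fixed word of $Q_{bc}$ maps $Q_{ab}$ into $Q_{ac}$, and appending a fixed word of $Q_{ca}$ maps it into $Q_{cb}$. Such changes of one coordinate connect all ordered pairs of distinct worlds, a reversal being achieved by $(a,b)\to(a,c)\to(b,c)\to(b,a)$. So appending a suitable fixed word maps $Q_{ab}$ into $Q_{xy}$. Appending a further word of $Q_{yx}$ yields $u$. Prepending instead yields $u'$, which proves Lemma 3.

For a set $G$ of words, let $\langle G\rangle$ be the set of finite sums of placements of its members. Call $g\in G$ *invertible* if $-v\in\langle G\rangle$ for some placement $v$ of $g$. This then holds for every placement of $g$, since the order automorphisms of $\mathbb Q$ preserve $\langle G\rangle$ and act transitively on these placements. We need two observations.

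**(O1)** If a non-negative real combination of placements of members of $G$ vanishes, then every word placed with a positive coefficient is invertible. Indeed, the placements are integer vectors, so the positive coefficients can be chosen rational, and hence integral.

**(O2)** If every grade occurs in some invertible word, then $\langle G\rangle$ contains every finitely supported function $\mathbb Q\to\mathbb Z^\Gamma$ of total zero. Indeed, let $t\neq t'$. Subtract two placements of an invertible word that differ only in putting one letter of grade $s$ at $t$ or at $t'$. Doing this in the appropriate order gives the function with value $e_s$ at $t$ and $-e_s$ at $t'$. Every function of total zero is a sum of these.

**Lemma 4.** *Let $G$ be a finite set of non-empty words such that:*

*(a) for each non-zero $\theta\in\mathbb R^\Gamma$, some $g\in G$ has $\theta\cdot\operatorname{tot}(g)<0$;*

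*(b) for each non-empty $\Delta\subseteq\Gamma$ and each $\eta:\Delta\to\{1,-1\}$, some $g\in G$ has a last $\Delta$-letter of the form $-\eta(s)e_s$, and some $g\in G$ has a first $\Delta$-letter of that form.*

*Then every member of $G$ is invertible.*

We use a standard extraction of nearly constant or rapidly changing subsequences (compare Bukh & Matoušek 2014). Let $\ell\geq2$ bound the lengths of the words in $G$, and let $\|\cdot\|$ be the maximum norm. By (a) and compactness, there is a $\delta>0$ such that each $\theta$ of norm 1 has $\theta\cdot\operatorname{tot}(g)\leq-\delta$ for some $g\in G$. Fix $0<\varepsilon<\delta/(2\ell)$.

Suppose that $g_0\in G$ is not invertible. Take $N$ large, and consider the placements of members of $G$ within the times $1,\dots,N$. If $v$ places $g_0$, then by (O1) $-v$ lies outside the cone that they generate. Farkas' lemma gives a linear functional that is non-negative on the cone and positive on $v$. Summing these functionals over all such $v$, we obtain $\lambda_1,\dots,\lambda_N\in\mathbb R^\Gamma$ such that
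$$\lambda(v):=\sum_i\lambda_i\cdot v(i)\geq0\tag{4}$$
for all the placements considered, with strict inequality for those of $g_0$. By the strict inequalities, fewer than $\ell$ of the $\lambda_i$ are zero. Discard these, and put $\nu_i=\|\lambda_i\|$.

Inequality (4) survives passage to a subsequence and renumbering. We do this a bounded number of times, and a large enough $N$ leaves at least $\ell+2$ indices at the end. By the pigeonhole principle, we may assume that all $\lambda_i$ have the same pattern of signs, and that the vectors $\lambda_i/\nu_i$ are within $\varepsilon$ of one another. By Ramsey's theorem, we may assume that one of the following three cases holds for all $i<j$.

**Case 1: $(1+\varepsilon)^{-1}\leq\nu_j/\nu_i\leq1+\varepsilon$.** Put $\theta=\lambda_1/\nu_1$. Then $\|\lambda_i/\nu_1-\theta\|\leq2\varepsilon$ for all $i$. Any placement $v$ of a word $g\in G$ with $\theta\cdot\operatorname{tot}(g)\leq-\delta$ has $\lambda(v)/\nu_1\leq-\delta+2\ell\varepsilon<0$. This contradicts (4).

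**Case 2: $\nu_j/\nu_i>1+\varepsilon$.** Thin out the sequence so that $\nu_j\geq\ell\nu_i$ for $i<j$. The set
$$\Delta=\{s:|\lambda_j(s)|\geq\ell\nu_i\}$$
is then non-empty. By Ramsey's theorem again, we may assume that it is the same for all $i<j$. For $s\in\Delta$, let $\eta(s)$ be the common sign of the $\lambda_j(s)$.

By (b), some $g\in G$ has a last $\Delta$-letter of the form $-\eta(s)e_s$. Let $v$ place $g$ at indices $\geq3$, with this letter at $j$. The contributions to $\lambda(v)$ are bounded as follows.

- The letter at $j$ contributes at most $-\ell\nu_{j-1}$.
- Each earlier letter contributes at most $\nu_{j-1}$.
- Each later letter has its grade outside $\Delta$, so it contributes less than $\ell\nu_1\leq\nu_2\leq\nu_{j-1}$.

Hence $\lambda(v)\leq-\ell\nu_{j-1}+(\ell-1)\nu_{j-1}<0$, which contradicts (4).

**Case 3: $\nu_j/\nu_i<(1+\varepsilon)^{-1}$.** Reverse time and argue as in Case 2, using the clause of (b) about first letters. This proves Lemma 4.

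**Lemma 5.** *Every stratum $S$ of at least three worlds satisfies one of (a)–(d) of Theorem 5.*

Suppose that (b), (c) and (d) fail, and let $x,y,z$ be any distinct members of $S$. In what follows, 'loop' means '$xy$-loop'.

**Step 1: for each non-zero $\theta\in\mathbb R^\Gamma$, some loop $g$ has $\theta\cdot\operatorname{tot}(g)<0$.** Suppose that $\theta$ is a counterexample. By (2), appending $+_s$ to a loop gives a loop, so $\theta\geq0$. For distinct $a,b\in S$ put
$$h_{ab}=\inf\{\theta\cdot\operatorname{tot}(w):w\in P_{ab}\},\qquad h_{aa}=0.$$
These numbers are finite, since by Lemma 3 there is a fixed $u$ such that $wu$ is a loop for all $w\in P_{ab}$. For distinct $a,b,c$, two applications of (3) give
$$h_{ac}\leq h_{ab}+h_{bc}\leq h_{ab}+h_{ba}+h_{ac}.$$
So $h_{ab}+h_{ba}\geq0$, and the triangle inequality holds for all triples, distinct or not. Define
$$\kappa(a)=\frac1{|S|}\sum_{c\in S}h_{ac}.\tag{5}$$
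Then $\kappa(a)-\kappa(b)\leq h_{ab}$. If $a\preceq^\sigma b$, it follows that
$$\kappa^\sigma(a)-\kappa^\sigma(b)=\kappa(a)-\kappa(b)-\theta\cdot\operatorname{tot}(\sigma_{ab})\leq0.$$
This is the contrapositive of (d), which we assumed to fail.

**Step 2: some finite set $G$ of loops satisfies the hypotheses of Lemma 4.** By Step 1 and compactness of the unit sphere, finitely many non-empty loops suffice for hypothesis (a).

For hypothesis (b), fix $\Delta$ and $\eta$. Suppose first that $\eta$ is constantly 1. Since alternative (c) of Theorem 5 fails, some $P_{ab}$ with $a,b\in S$ contains a word whose last $\Delta$-letter is negative. By Lemma 3, that word is a suffix of a loop. In the same way, the failure of alternative (b) gives a loop whose first $\Delta$-letter is negative.

Suppose instead that $\eta(s)=-1$ for some $s\in\Delta$. By (2), one of $P_{xy}$ and $P_{yx}$ contains the empty word, and hence the word $+_s$. So some loop begins with $+_s$ and some loop ends with it.

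**Step 3: $P_{xz}$ contains every word.** By Lemma 4, $\langle G\rangle$ is a group. By hypothesis (a), the totals of the words in $G$ span $\mathbb R^\Gamma$. So every grade occurs in $G$, and these totals generate a group containing $d\mathbb Z^\Gamma$ for some integer $d\geq1$. Together with (O2), this shows that $\langle G\rangle$ contains every finitely supported function whose total lies in $d\mathbb Z^\Gamma$.

Let $q$ be any word. Appending positive letters to a member of $P_{xz}$, we obtain $p\in P_{xz}$ with $\operatorname{tot}(q)-\operatorname{tot}(p)\in d\mathbb Z^\Gamma$. A placement of $q$ minus a placement of $p$ then lies in $\langle G\rangle$, so $q\in P_{xz}$ by Lemma 2.

As $x$ and $z$ were arbitrary, alternative (a) of Theorem 5 holds. This proves Lemma 5.

We now return to Theorem 1, with $|\Gamma|=1$.

**(a) Every ledger has the stated form.** By ($\Lambda1$), empty records are decided by $\preceq^\emptyset$. So the first three alternatives of Lemma 5 are Inertia, Primacy and Recency. In the fourth we may take $\theta=1$, and it remains to analyse equal scores.

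In this case every loop has non-negative total, so we may use the $h_{ab}$ of Step 1 and the ranks (5). The $h_{ab}$ are now integers and are attained. A word of total $h_{ab}-1$ is not in $P_{ab}$, so (2) gives $h_{ba}\leq1-h_{ab}$. Thus $h_{ab}+h_{ba}\in\{0,1\}$.

Now $\kappa(a)-\kappa(b)$ is the average of the numbers $h_{ac}-h_{bc}$. These lie in $[-h_{ba},h_{ab}]$, and both endpoints occur, at $c=a$ and $c=b$. So $\kappa(a)-\kappa(b)$ is an integer iff $h_{ab}+h_{ba}=0$, and it then equals $h_{ab}$.

In a phase of two worlds, there is nothing to prove beyond ($\Lambda1$). Let $K$ be a phase of at least three worlds. For distinct $a,b\in K$, the scores after $\sigma$ are equal iff $\operatorname{tot}(\sigma_{ab})=\kappa(a)-\kappa(b)$. Let $T_{ab}$ consist of the words in $P_{ab}$ with this total. These sets are non-empty by the last paragraph, and they satisfy the analogue of (3).

Suppose that no word in any $T_{ab}$ ends in $-$. If the scores are equal and $\sigma_{ab}$ ends in $+$, then $\sigma_{ba}\notin T_{ba}$, so $a\prec^\sigma b$. Hence $K$ uses Last. Similarly, $K$ uses Reversed Last if no such word ends in $+$, First if none begins with $-$, and Reversed First if none begins with $+$.

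Suppose then that words of all four kinds occur, and let $x,y,z\in K$ be distinct. Lemma 3, applied to the $T_{ab}$, gives a finite set $G$ of non-empty $xy$-loops, all of total zero, in which each sign begins some word and ends some word. We claim that some member of $G$ is invertible.

If none is, then (O1) and Gordan's theorem give, for every $N$, reals $\lambda_1,\dots,\lambda_N$ with $\lambda(v)>0$ for all placements $v$ of members of $G$ within $1,\dots,N$. Since the totals are zero, there is no long constant subsequence. By Ramsey's theorem, there is therefore a long strictly monotone subsequence on which the inequality $|\lambda_k-\lambda_j|\geq|\lambda_j-\lambda_i|$ holds either for all $i<j<k$ or for none.

Apart from consisting of loops, which plays no part in the present claim, $G$ keeps its stated properties when signs are swapped or time is reversed. So we may assume that the subsequence is increasing and that the inequality always holds. Renumber, and put $\mu_i=\lambda_i-\lambda_1$. Then $\mu_2>0$ and $\mu_{i+1}\geq2\mu_i$ for $i\geq2$, so $\mu_j>\sum_{2\leq i<j}\mu_i$. Let $v$ place a word of $G$ ending in $-$ at indices $\geq2$. Since its total is zero, $\lambda(v)=\sum_i\mu_iv(i)<0$. This contradiction proves the claim.

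By (O2), $\langle G\rangle$ contains every function of total zero. Applying Lemma 2 to any $p\in T_{xz}$, we see that $T_{xz}$ contains every word of total $\kappa(x)-\kappa(z)$. As $x$ and $z$ were arbitrary, $K$ uses Tie.

**(b) Every family of the stated form is a ledger.** For a fixed $\sigma$, each simple rule other than Tie orders worlds lexicographically by their truth values on the inputs, read forwards or backwards and with truth or falsity preferred, and then by a fixed TPO. So each simple rule yields a TPO. Under Counting, a set of worlds with equal scores lies within one phase. It is therefore ordered by a simple rule or has at most two members. Thus every $\preceq^\sigma$ is a TPO.

Condition ($\Lambda1$) is clear, since differences of scores depend only on records. Condition ($\Lambda2$) is trivial across strata and under Inertia, and is stipulated for strata of two worlds. Under the other three regimes, if $x\preceq^\sigma y$, then appending $+$ to $\sigma_{xy}$ gives a strict win to $x$. ∎

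### Theorem 2 (the representation of prioritised operators)

**Proof:** For a world $o$ and $\sigma=(A_1,\dots,A_n)$, put
$$\sigma^o=(o,\ o\vee A_1,\ \dots,\ o\vee A_n).$$
In the graded case, the first input may have any grade and the others keep theirs. By AGM, $\sigma^o$ promotes only $o$. For any pair of worlds other than $o$, it has the same record as $\sigma$.

**(a) From the postulates to the ledgers.** For distinct $x,y$, choose $o\notin\{x,y\}$, and let $x\preceq^\sigma_\Psi y$ iff $x\preceq_{\Psi\ast\sigma^o}y$. Let each world also be related to itself. By (SI$^\ast_\preceq$), this does not depend on $o$, it satisfies ($\Lambda1$), and
$$x\preceq^\sigma_\Psi y\ \text{ iff }\ x\preceq_{\Psi\ast\sigma}y,\quad\text{whenever }\sigma\text{ promotes neither }x\text{ nor }y.\tag{6}$$
In particular ${\preceq^\emptyset_\Psi}={\preceq_\Psi}$. Since $|W|\geq4$, a single $o$ serves for any three worlds, so $\preceq^\sigma_\Psi$ is a TPO. Condition ($\Lambda2$) follows from (C3$^\ast_\preceq$) and (C4$^\ast_\preceq$) in the state $\Psi\ast\sigma^o$.

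Clause (i) is AGM. For (ii), let $x,y\notin M$ be distinct. The sequence consisting of $A$ followed by $\sigma^o$ promotes neither world, and has the same record for them as $A\sigma$. So (6) and ($\Lambda1$) give $x\preceq_{(\Psi\ast A)\ast\sigma^o}y$ iff $x\preceq^{A\sigma}_\Psi y$, as required.

**(b) From the ledgers to the postulates.** AGM is clause (i). Induction on the length of $\sigma$, using (ii), gives (6). With ($\Lambda1$), this gives (SI$^\ast_\preceq$). For pairs outside $M$, DP follows from (6), ($\Lambda1$) and ($\Lambda2$). For pairs that meet $M$, it follows from (i).

**(c) Uniqueness and realisation.** Any assignment as in the theorem satisfies (6). Applied to $\sigma^o$, and combined with ($\Lambda1$), this determines $\preceq^\sigma_\Psi$. Finally, take the ledgers themselves as states. Let $\Lambda\ast A$ have $M$ as an inert lowest stratum, and let it order $W\setminus M$ after $\sigma$ by $\preceq^{A\sigma}$. This is a ledger, and (i) and (ii) hold. ∎

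### Theorem 3 (the effect of repetition)

**Proof:** Assume (ERec$^\ast$), and let $x,y,o$ be distinct. Apply the postulate in the state $\Psi\ast\sigma^o$, with $A=o\vee x$ and $B=x\vee y$. It shows that, in $\Lambda_\Psi$, every record becomes a strict win for $x$ when suitably many letters $+$ are appended. As in Corollary 1, only Recency and Counting on $W$ remain.

Conversely, suppose that $\Lambda_\Psi$ is of one of these kinds, and let $x\in[\![A\wedge B]\!]$. For $n\geq1$, the sequence $A^n$ promotes exactly the members of $M=\min(\preceq_\Psi,[\![A]\!])$. For large $n$, we have $x\prec_{\Psi\ast A^n}y$ for every $y\notin[\![A]\!]$. This holds by AGM if $x\in M$, and by (6) otherwise. Hence $A\in[(\Psi\ast A^n)\ast B]$. ∎

### Proposition 2 (the relation to POI operators)

**Proof:** **(a)** Fix $\Psi$ and consider the TPOs $\preceq^A_\Psi$. They satisfy (C1) and (C2) by ($\Lambda1$). Let $x\in[\![A]\!]$, $y\notin[\![A]\!]$ and $o\notin\{x,y\}$.

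If $x\preceq_\Psi y$, then $x\preceq_{\Psi\ast o}y$ by (C2$^\ast_\preceq$). Applying (P$^\ast_\preceq$) to the further input $o\vee A$ gives $x\prec^A_\Psi y$. So (P) holds.

If $y\preceq^A_\Psi x$, then $y\preceq_\Psi x$ by ($\Lambda2$). The record of any input $C$ for $x,y$ is $+$, empty or $-$. In the first two cases $y\preceq^C_\Psi x$ follows by ($\Lambda1$), and in the third by ($\Lambda2$). The strict version is proved in the same way, so ($\beta+$) holds.

By Booth & Meyer's theorem, the $\preceq^A_\Psi$ are induced by a faithful assignment. By clauses (i) and (ii) of Theorem 2, $\preceq_{\Psi\ast A}$ is the naturalisation of $\preceq^A_\Psi$.

**(b)** This is a version of the unit representation of Scott & Suppes (1958). Represent $\leq$ by a real-valued function $e$. The map $e(x^+)\mapsto e(x^-)$ is well defined and strictly increasing. Extend it to $f:\mathbb R\to\mathbb R$ by linear interpolation, with slope 1 on both tails.

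Then $f$ is an increasing bijection, and $f(t)-t$ is bounded below by a positive constant. So the images of $[0,f(0))$ under the iterates $f^n$, $n\in\mathbb Z$, partition $\mathbb R$. For $0\leq t<f(0)$, put $\varphi(f^n(t))=n+t/f(0)$. The function $\varphi$ is strictly increasing, and $\varphi(f(t))=\varphi(t)+1$ for all real $t$.

Let $\kappa(x)=\varphi(e(x^+))$, shifted so as to have minimum 0. Then $x^+\mapsto\kappa(x)$, $x^-\mapsto\kappa(x)+1$ represents $\leq$, and the claim follows from (1). ∎

### Theorem 4 (irreducibility)

**Proof:** Worlds that overlap lie in the same stratum. Under Inertia, Primacy and Recency, all members of a stratum overlap. So an intransitive triple lies in a Counting stratum. Under the second hypothesis, Theorem 3 shows that a state at which (Rec$^\ast$) fails has Counting on $W$.

Let $x\neq y$ lie in a Counting stratum of $\Lambda_\Psi$, let $o\notin\{x,y\}$, and let $\Psi_n$ result from revising $\Psi$ by $o$ and then $n$ times by $o\vee x$. Revise $\Psi_n$ a further $m$ times by $o\vee y$. By (6), $x$ is then strictly more plausible than $y$ if $m<\kappa(y)-\kappa(x)+n$, and strictly less plausible if $m>\kappa(y)-\kappa(x)+n$.

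So, for large $n$ and any $n'\geq n+2$, some sequence leads from $\Psi_n$ and $\Psi_{n'}$ to different TPOs. We thus have infinitely many states, any two of which are distinguished by some sequence.

On the other hand, Theorem 2 implies that equivalent inputs yield the same TPO at the next step, but not that they yield the same state. We therefore count dispositions with inputs taken up to logical equivalence, as is usual: in (Red$_k^\ast$), each input is represented by one fixed sentence with the same models. There are then only finitely many ways of assigning TPOs to the sequences of length at most $k$. Two of our states agree on all of these, and so (Red$_k^\ast$) fails. This convention is needed only for the claim about (Red$_k^\ast$), and it is harmless for any operator that is insensitive to the syntax of its inputs. ∎

### Proposition 3 (bounded fragments)

**Proof:** Let the states be the functions $\kappa:W\to\mathbb N$ with minimum 0 whose consecutive values differ by at most $k+1$. There are finitely many. To revise, apply (1), and then shrink every gap between consecutive values that exceeds $k+1$ to exactly $k+1$.

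Shrinking preserves the TPO, so AGM, DP and (P$^\ast_\preceq$) hold. For $x\in[\![A]\!]$ and $y\notin[\![A]\!]$, each revision by $A$ lowers $\kappa(x)-\kappa(y)$ by at least 1 until it is negative, and it then stays negative. This gives (ERec$^\ast$). The postulate (Rec$^\ast$) fails when $o,y,x$ have ranks $0,1,2$, with $A=o\vee x$ and $B=x\vee y$.

Let $\sigma$ have length at most $k$ and promote neither $x$ nor $y$. Let $d'_j$ be the difference between the ranks of $x$ and $y$ after $j$ steps. Let $d_j$ be $\kappa(x)-\kappa(y)$ minus the total of the record of these steps. We claim that either $d'_j=d_j$, or the two have the same sign and absolute values at least $k+1-j$.

This holds for $j=0$. An application of (1) changes both numbers by the same member of $\{-1,0,1\}$. Shrinking alters a difference only if its absolute value exceeds $k+1$, and then leaves it with the same sign and absolute value at least $k+1$. The claim follows by induction.

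So $d'_j$ and $d_j$ have the same sign for $j\leq k$, and the comparison of $x$ and $y$ depends only on the record. By Theorem 4, the operator violates the unrestricted (SI$^\ast_\preceq$). ∎

### Theorem 5 and Corollary 2 (graded inputs)

**Proof:** Theorem 5 is Lemma 5, with the strata defined after (3).

For the corollary, argue as for Theorem 3. In $\Lambda_\Psi$, for each grade $s$, every record for $x,y$ becomes a strict win for $x$ when suitably many letters $+_s$ are appended. So $W$ is a single stratum, and alternatives (a) and (b) are excluded.

In case (c) we must have $\Delta=\Gamma$. Otherwise a record $-_{s'}$ with $s'\in\Delta$ could not be overturned by letters $+_s$ with $s\notin\Delta$. By Theorem 2, every single revision of $\Psi$ is then lexicographic.

In case (d) every $\theta(s)$ is positive. Otherwise a long run of letters $-_{s'}$ with $\theta(s')>0$ could not be overturned by letters $+_s$. The displayed implication follows from (6).

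Finally, suppose that $(\kappa,\theta)$ and $(\kappa',\theta')$ both have the stated property, and that $\theta$ and $\theta'$ are not proportional. Then some $d\in\mathbb Z^\Gamma$ has $\theta\cdot d>0>\theta'\cdot d$. Take distinct $x,y,o$ and a sequence $\sigma^o$ whose record for $x,y$ has a large positive multiple of $d$ as its total. After this sequence, each of $x$ and $y$ would be strictly more plausible than the other, which is impossible. ∎
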